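# The Worst-Case Total Variation of an Augmented Lagrangian Distributed Algorithm for In-network Allocation of a Single Resource

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how far the agents can travel while they run Kia's distributed Augmented Lagrangian algorithm. We consider $N$ agents that share one resource, have differentiable convex costs, and communicate over a fixed connected undirected graph, with penalty parameter $\rho\in(0,1)$. We show that a trajectory starting at distance $R$ from the equilibria has length $O(\sqrt N R)$, whatever the costs are. The order is attained on every such graph and for every such $\rho$, by the commitment of a single agent. We also show that the worst-case KKT residual at time $t\ge1$ is of order $R\,(t^{-1}+t^{-1/2}e^{-\Theta(t/N)})$. All constants depend only on $\rho$ and on bounds for the nonzero Laplacian eigenvalues. With two resources, both upper bounds fail already for two agents.**

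## I. Introduction

In optimal resource allocation, a group of agents must meet a demand at the least total cost. Kia [1] proposed a continuous-time distributed solver for this problem, based on the Augmented Lagrangian. The augmentation has two roles there. It yields convergence to a single optimal point for merely convex costs, and in simulations it suppresses oscillations. The second role has practical weight, because an agent that follows the solver, such as a generator, pays for every change of its commitment. Convergence to a point does not limit this expense, since a convergent spiral can have infinite length. We therefore ask: *how large can the total variation of the commitments be, over all convex costs?*

For merely convex costs, the guarantees in [1] and in its multi-constraint successor [2] are asymptotic. Their exponential rates require strong convexity and Lipschitz gradients. For related discrete-time methods, the general guarantee is an $o(1/k)$ rate for the *squared* residual; see [3] for distributed resource allocation and [4] for splitting methods. Davis and Yin [4] show that this rate is tight in general, and improve it to $o(1/k^2)$ for Douglas–Rachford splitting on the real line. Averaging the iterates of ADMM does not give an $O(1/k)$ KKT residual [5], but modifying the algorithm by Halpern anchoring does [6]. None of these rates bounds the total variation, because even a speed of $o(1/t)$ need not be integrable.

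Path length is better understood for gradient flows. For convex functions it is bounded by a dimension-dependent multiple of the initial distance [7], with a bound of $2^{O(N\log N)}$ in [8]. For unconstrained separable functions the order is $\sqrt N$, because each coordinate moves monotonically [8]. Another route is the Łojasiewicz inequality [9], whose constants depend on the function and which can fail for convex functions [10]. The connection between arc length and semistability is studied in [11]. The solver of [1] is not a gradient flow, and its coordinates do oscillate.

We show that its worst-case length nevertheless has the order $\sqrt N R$ of a fully decoupled gradient flow. We also find its worst-case residual jointly in $t$ and $N$. The residual is of order $R/\sqrt t$ for $1\le t\le N$, and of order $R/t$ after a time of order $N\log N$. The results concern the unmodified algorithm, with one resource, differentiable convex costs and $\rho\in(0,1)$. Their constants involve bounds on the Laplacian spectrum, so the orders in $N$ are sharp for graph families such as bounded-degree expanders.

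The proof rests on one observation. Whenever the error in the average price is large compared with the residual, all agents lie on the same side of their optimal commitments. This gives a descent inequality for a corrected Lagrangian. We then divide the inequality by the speed, as in the Łojasiewicz argument [9], [10]. An estimate that is uniform over the costs takes the place of the Łojasiewicz inequality.

## II. Notations and Definitions

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. The superscript $i$ marks the component that belongs to agent $i$. With $\mathbf 1\in\mathbb R^N$ the vector of ones, we set $J=\mathbf 1\mathbf 1^\top/N$ and $\Pi=I-J$. The projection of $u\in\mathbb R$ onto $[-\sigma,\sigma]$ is $[u]_\sigma$.

The graph is fixed, weighted, undirected and connected, with $N\ge2$ nodes. Its Laplacian $L$ has pseudoinverse $L^\dagger$, and its nonzero eigenvalues lie in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

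The letters $C$ and $c$ denote positive constants that may change from line to line. *They depend only on $\rho$, $\lambda_-$ and $\lambda_+$*, and so do $\kappa$, $c_0$ and $C_1$ below.

## III. Problem Statement

The agents solve

$$\min_{x\in\mathbb R^N} f(x)=\sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \mathbf 1^\top x=\mathsf b. \tag{1}$$

*Assumption 1:* Each $f^i:\mathbb R\to\mathbb R$ is convex and differentiable, problem (1) has a minimizer, and $\rho\in(0,1)$.

For a vector $\bar b$ with $\mathbf 1^\top\bar b=\mathsf b$, the algorithm of [1, eq. (9)] is

$$\dot v=Ly,\qquad \dot y=x-\bar b-v-Ly,\qquad \dot x=-\nabla f(x)-\rho(x-\bar b-v)-y. \tag{2}$$

Its state $z=(x,y,v)$ evolves in $\mathcal Z=\{z:\mathbf 1^\top v=0\}$. The equilibria in $\mathcal Z$ are the points $z^\star=(x^\star,y^\star\mathbf 1,x^\star-\bar b)$, where $(x^\star,y^\star)$ is a KKT pair of (1). We use the norm defined by the Lyapunov function of [1, eq. (17)],

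$$\|z\|^2=|x|^2+(1-\rho)|y|^2+\rho|y+v|^2+v^\top L^\dagger v .$$

It satisfies $c|z|\le\|z\|\le C|z|$ on $\mathcal Z$.

Let $R$ be the distance in this norm from $z(0)$ to the set of equilibria, and call $r(t)=\|\dot z(t)\|$ the *residual*. It controls the violation of the KKT conditions (Remark 5.1). Its integral is the length of the trajectory, which bounds the total variation of every commitment $x^i$. Our objective is to find the largest possible values of $R^{-1}\int_0^\infty r\,dt$ and $R^{-1}r(t)$ over all costs and initial states.

## IV. Energy Estimates

Move a nearest equilibrium to the origin and keep the letters $x,y,v$ for the shifted variables. Define

$$h^i(u)=\nabla f^i(x^{\star i}+u)-\nabla f^i(x^{\star i}),\qquad F(x)=\sum_{i=1}^N\int_0^{x^i}h^i(u)\,du .$$

Each $h^i$ is continuous and nondecreasing, with $h^i(0)=0$. Writing $h=(h^i(x^i))_{i=1}^N$, we have $0\le F(x)\le h^\top x$. The algorithm becomes

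$$\dot v=Ly,\qquad \dot y=w-Ly,\qquad \dot x=-h-\rho w-y,\qquad w:=x-v. \tag{3}$$

The first lemma is the Lyapunov computation of [1].

*Lemma 4.1 (Energy identity):* Let a curve in $\mathcal Z$ satisfy (3) with an arbitrary continuous input $h(t)$. Then

$$\tfrac12\tfrac{d}{dt}\|z\|^2=-h^\top x-\rho|w|^2-(1-\rho)\,y^\top Ly. \tag{4}$$

*Proof:* The left side equals

$$x^\top(-h-\rho w-y)+(1-\rho)y^\top(w-Ly)+\rho(y+v)^\top w+v^\top y.$$

Substituting $x=w+v$ gives (4). □

Applied to the difference of two solutions, (4) gives forward uniqueness. Applied to one solution, it gives global existence and

$$\|z(t)\|\le R,\qquad \int_0^\infty h^\top x\,dt\le\frac{R^2}2,\qquad \int_0^\infty|\dot y|^2dt\le CR^2. \tag{5}$$

In proving the upper bounds we may assume that every $h^i$ is smooth; the Appendix justifies this. We may also assume that $z(0)$ is not an equilibrium, so that $r$ is smooth and positive. The velocity $\dot z$ satisfies (3) with input $\dot h$, and $\dot h^\top\dot x\ge0$. Hence (4) gives

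$$|\dot w|^2+|\Pi\dot y|^2\le -C\,r\dot r. \tag{6}$$

In particular, $r$ is nonincreasing.

Let $\mu=\mathbf 1^\top y/N$ be the error in the average price. Since $N\dot\mu=\mathbf 1^\top x=\mathbf 1^\top w$,

$$\sqrt N|\mu|\le CR,\qquad \sqrt N|\dot\mu|\le C\min\{r,R\},\qquad \sqrt N|\ddot\mu|\le|\dot w|. \tag{7}$$

By (3), we have $w=\dot y+\dot v$, $\Pi y=L^\dagger\dot v$ and $h+\mu\mathbf 1=-\dot x-\rho w-\Pi y$. Thus, for a constant $\kappa>0$ that we now fix,

$$|w|+|\Pi y|\le C\min\{r,R\},\qquad |h+\mu\mathbf 1|\le\kappa r. \tag{8}$$

Next, consider the Augmented Lagrangian

$$\Psi=F(x)+y^\top w+\tfrac\rho2|w|^2-\tfrac12y^\top Ly .$$

As $y^\top w=N\mu\dot\mu+w^\top\Pi y$, we can write

$$\Psi=F+N\mu\dot\mu+E,\qquad |E|\le C\min\{r,R\}^2. \tag{9}$$

The bound $F\le h^\top x$ gives

$$F+N\mu\dot\mu\le(h+\mu\mathbf 1)^\top x\le\kappa r|x|. \tag{10}$$

From (7), (9) and (10) we obtain

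$$0\le F\le CRr,\qquad |\Psi|\le CRr. \tag{11}$$

The partial gradients of $\Psi$ in $x$, $y$ and $v$ are $-\dot x$, $\dot y$ and $-y-\rho w$. Therefore

$$\dot\Psi=-|\dot x|^2+|\dot y|^2-y^\top Ly-\rho|\dot v|^2-\rho\,\dot y^\top\dot v .$$

For a constant $c_0>0$, it follows that

$$c_0r^2\le|\dot x|^2+\tfrac12|\dot y|^2+\tfrac\rho2|\dot v|^2\le-\dot\Psi+2|\dot y|^2. \tag{12}$$

*Lemma 4.2 (A first residual bound):* For $t\ge1$, we have $r(t)\le CR/\sqrt t$.

*Proof:* By (5), there is $t_0\in[0,1/2]$ at which $F\le h^\top x\le R^2$. By (7) and (9), $\Psi(t_0)\le CR^2$ and $\Psi(t)\ge-CR^2$. Integrate (12) over $[t_0,t]$, and use (5) and the monotonicity of $r$. This gives $(t-t_0)r(t)^2\le CR^2$. □

## V. Total Variation and Convergence Rate

The term $|\dot y|^2=N\dot\mu^2+|\Pi\dot y|^2$ prevents (12) from being a descent inequality. Its second part is controlled by (6). To control the first, we use the fact that there is only one resource. Define

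$$\mathcal O=\{t:|\mu(t)|>\kappa r(t)\},\qquad P=\max\{|\mu|,\kappa r\}.$$

*Lemma 5.1 (Large price errors decrease monotonically):* On $\mathcal O$, we have $|x|_1=N|\dot\mu|$ and $\dot P=-|\dot\mu|$. The function $P$ is nonincreasing on $[0,\infty)$.

*Proof:* On $\mathcal O$, (8) shows that every $h^i(x^i)$ has the sign opposite to that of $\mu$. Since $h^i$ is nondecreasing and vanishes at zero, the same holds for every $x^i$. Both identities now follow from $N\dot\mu=\mathbf 1^\top x$. Finally, $P$ is locally Lipschitz, and $\dot P=\kappa\dot r\le0$ almost everywhere outside $\mathcal O$. □

Outside $\mathcal O$ the price error is small, and we handle $N\dot\mu^2$ by an integration by parts. To treat both cases together, let

$$p=[\mu]_{\kappa r},\qquad \Theta=\Psi-2Np\dot\mu .$$

*Lemma 5.2 (Descent of the corrected Lagrangian):* The function $\Theta$ is locally Lipschitz, and for almost all $t$,

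$$\tfrac{c_0}{2}r^2\le-\dot\Theta-Cr\,\big(N\dot r+\sqrt N\dot P\big). \tag{13}$$

Moreover, $|\Theta|\le CRr$ and

$$\Theta\le C\sqrt N r^2\ \text{ on }\mathcal O,\qquad \Theta\le F+C\sqrt Nr^2\ \text{ outside }\mathcal O. \tag{14}$$

*Proof:* The function $p$ is locally Lipschitz, and hence so is $\Theta$. Outside $\mathcal O$, we have $\dot p=\dot\mu$ almost everywhere. On $\mathcal O$, we have $|\dot p|=-\kappa\dot r$, so (7) and Lemma 5.1 give

$$N\dot\mu^2\le-C\sqrt N r\dot P,\qquad N|\dot p\dot\mu|\le-C\sqrt Nr\dot r .$$

Since $\dot P\le0$ and $\dot r\le0$, in both cases

$$N\dot\mu^2\le N\dot p\dot\mu-C\sqrt Nr(\dot P+\dot r).$$

Now $N\dot p\dot\mu=\frac d{dt}(Np\dot\mu)-Np\ddot\mu$. By (7), Young's inequality and (6),

$$N|p\ddot\mu|\le\kappa\sqrt Nr|\dot w|\le\tfrac{c_0}4r^2+CN|\dot w|^2\le\tfrac{c_0}4r^2-CNr\dot r .$$

Substituting these estimates in (12), and bounding $|\Pi\dot y|^2$ by (6), proves (13).

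The bound $|\Theta|\le CRr$ follows from $|p|\le|\mu|$, (7) and (11). For (14), note that $|E|+2N|p\dot\mu|\le C\sqrt Nr^2$ at all times. On $\mathcal O$, (10) and Lemma 5.1 give

$$F+N\mu\dot\mu\le\kappa r|x|_1=\kappa rN|\dot\mu|\le C\sqrt Nr^2 .$$

Outside $\mathcal O$, we have $N|\mu\dot\mu|\le C\sqrt Nr^2$. Thus (14) follows from (9). □

*Theorem 5.1 (Total variation of (2) for convex costs):* Let Assumption 1 hold. Then every solution of (2) with $\mathbf 1^\top v(0)=0$ satisfies

$$\int_0^\infty\|\dot z(t)\|\,dt\le C\sqrt N\,R .$$

*Proof:* We treat the intervals $[0,1]$, $[1,N]$ and $[N,\infty)$ in turn.

By (3), $\frac d{dt}|x|_1\le-|h|_1+|\rho w+y|_1$ almost everywhere. Hence $\int_0^1|h|_1dt\le C\sqrt NR$. Since $r\le|h|+CR$, the first interval contributes at most $C\sqrt NR$. By Lemma 4.2, so does the second.

For the third interval, set $\sigma=R/\sqrt N$ and split $F$ into two nonnegative parts,

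$$F_{\rm in}=\sum_{i=1}^N\int_0^{[x^i]_\sigma}h^i(u)\,du,\qquad F_{\rm out}=F-F_{\rm in}.$$

The outer part is controlled by dissipation. Almost everywhere,

$$|\dot F_{\rm out}|\le\sum_{i:\,|x^i|\ge\sigma}|h^i(x^i)|\,|\dot x^i|\le\frac r\sigma\,h^\top x .$$

By (5), therefore,

$$\int_0^\infty\frac{|\dot F_{\rm out}|}{r}\,dt\le\frac{R^2}{2\sigma}=\tfrac12\sqrt NR. \tag{15}$$

To control the inner part, define for $\tau>0$

$$G(\tau)=\sum_{i=1}^N\int_{\{|u|\le\sigma,\ |h^i(u)|\le2\kappa\tau\}}|h^i(u)|\,du .$$

For every $\eta>0$ we have $\eta\int_{\eta/(2\kappa)}^\infty\tau^{-2}d\tau=2\kappa$. Tonelli's theorem then gives a bound in which the costs no longer appear:

$$\int_0^\infty\frac{G(\tau)}{\tau^2}\,d\tau\le4\kappa N\sigma=4\kappa\sqrt NR. \tag{16}$$

Outside $\mathcal O$, (8) implies $|h^i(x^i)|\le2\kappa r$ for every $i$. By monotonicity, $|h^i(u)|\le 2\kappa r$ for all $u$ between $0$ and $x^i$, and so $F_{\rm in}\le G(r)$. In view of (11) and Lemma 5.2, the function $\Theta_0=\Theta-F_{\rm out}$ satisfies at all times

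$$|\Theta_0|\le CRr,\qquad \Theta_0\le G(r)+C\sqrt Nr^2 .$$

Let $T>N$. Integrating by parts and using $\dot r\le0$, we get

$$
\begin{aligned}
-\int_N^T\frac{\dot\Theta_0}{r}\,dt&=\Big[-\frac{\Theta_0}{r}\Big]_N^T+\int_N^T\Theta_0\,\frac{-\dot r}{r^2}\,dt\\
&\le CR+\int_{r(T)}^{r(N)}\Big(\frac{G(\tau)}{\tau^2}+C\sqrt N\Big)d\tau\le C\sqrt NR .
\end{aligned}\tag{17}
$$

The last step uses (16) and the bound $r(N)\le CR/\sqrt N$ from Lemma 4.2.

Finally, divide (13) by $r$ and integrate over $[N,T]$. By (15) and (17),

$$\tfrac{c_0}2\int_N^Tr\,dt\le C\sqrt NR+C\big(Nr(N)+\sqrt NP(N)\big).$$

Here $Nr(N)\le C\sqrt NR$ and $\sqrt NP(N)\le CR$. Letting $T\to\infty$ completes the proof. □

A trajectory of finite length has a limit, so Theorem 5.1 contains the convergence to a point established in [1, Theorem 5.1]. Inequality (13) also gives the rate.

*Theorem 5.2 (Residual of (2) for convex costs):* Under the hypotheses of Theorem 5.1,

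$$r(t)\le CR\Big(\frac1t+\frac{e^{-ct/N}}{\sqrt t}\Big)\qquad\text{for all }t\ge1. \tag{18}$$

Moreover, $t\,r(t)\to0$ along every solution.

*Proof:* Integrate (13) over $[t,t+T]$. Both $r$ and $P$ are nonincreasing, $|\Theta|\le CRr$, and $\sqrt NP\le CR+\kappa\sqrt Nr$. Hence

$$T\,r(t+T)^2\le C_1\big(R\,r(t)+N\,r(t)^2\big).$$

Let $T_0=32C_1N$. Since $C_1Rr/T\le r^2/32+8C_1^2R^2/T^2$, we obtain

$$r(t+T)\le\tfrac14r(t)+3C_1R/T\qquad\text{for }T\ge T_0. \tag{19}$$

Fix $t\ge4$. Let $n=\lfloor t/(4T_0)\rfloor$ and $T_j=\max\{T_0,2^{-j-1}t\}$ for $1\le j\le n$. Then $\sum_jT_j\le3t/4$. Apply (19) to consecutive intervals of lengths $T_1,\dots,T_n$, going backward from $t$. This gives

$$r(t)\le4^{-n}r(t/4)+\frac{3C_1R}t\sum_{j\ge1}4^{1-j}2^{j+1}=4^{-n}r(t/4)+\frac{24C_1R}t .$$

Lemma 4.2 now yields (18). The same lemma covers $1\le t\le4$ directly. Lastly, $t\,r(t)\le2\int_{t/2}^tr\,d\tau$, which tends to zero by Theorem 5.1. □

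*Remark 5.1 (Optimality and feasibility errors):* In the original variables, let $\bar y=\mathbf 1^\top y/N$. Then (7), (8) and (11) give

$$|\nabla f(x)+\bar y\mathbf 1|+|\Pi y|+\frac{|\mathbf 1^\top x-\mathsf b|}{\sqrt N}\le Cr,\qquad |f(x)-f(x^\star)|\le C\big(R+\sqrt N|y^\star|\big)\,r .$$

All these errors are therefore $o(1/t)$ at the current state, without averaging. If bounds on the resources are imposed by differentiable convex penalties, as suggested in [1], the constants in both theorems are independent of the penalty weight.

## VI. Worst-Case Examples

The obstruction to better bounds is a lightly damped oscillation. It appears when a few agents have flat costs and all the others have steep ones. The constants of this section depend only on $\lambda_-$; in particular, they are uniform in $\rho\in(0,1)$.

Take $\bar b=0$ and $f(x)=\frac12x^\top Dx$, where $D\ge0$ is diagonal. Let $B(s)=s^2I+(s+1)L$. When $B(s)$ is invertible, substitution shows that $e^{st}Z$, with $Z=(X,Y,V)$, is a complex solution of (2) if

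$$Y=sB(s)^{-1}X,\qquad V=LB(s)^{-1}X,\qquad \big(D+H(s)\big)X=0, \tag{20}$$

where

$$H(s)=sA(s)+(\rho+1/s)J,\qquad A(s)=I+\big((1+\rho s)I+\rho L\big)B(s)^{-1}\Pi .$$

The real and imaginary parts of $e^{st}Z$ are solutions in $\mathcal Z$. We put $\|Z\|^2=\|\operatorname{Re}Z\|^2+\|\operatorname{Im}Z\|^2$. The squared residuals of the two parts add up to $|s|^2e^{2t\operatorname{Re}s}\|Z\|^2$. So for each $t$, one of the two parts is nonzero and satisfies

$$r(t)\ge|s|\,e^{t\operatorname{Re}s}\,\|z(0)\|\ge|s|\,e^{t\operatorname{Re}s}R. \tag{21}$$

*Lemma 6.1 (A lightly damped mode):* There are constants $\varepsilon_0\in(0,1)$ and $K>0$ with the following property. Let $S$ be a set of $k\ge1$ agents with $\varepsilon=k/N\le\varepsilon_0$. Let $D_{ii}=0$ for $i\in S$ and $D_{ii}=a$ otherwise. For all sufficiently large $a$, (20) has a solution with

$$|s|\ge c\sqrt\varepsilon,\qquad \operatorname{Re}s\ge-K\varepsilon,\qquad |X_S|\ge\tfrac12,\qquad \|Z\|\le C .$$

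*Proof:* The matrix $A(s)$ fixes $\mathbf 1$. On an eigenvector of $L$ with eigenvalue $\lambda\ge\lambda_-$, it acts as

$$1+\frac{1+\rho s+\rho\lambda}{s^2+(s+1)\lambda}.$$

For $|s|\le\min\{1/4,\sqrt{\lambda_-}/2\}$, the denominator has modulus at least $\lambda/2$. Thus $A$ extends analytically to this disk, with operator norm at most $C$. Also, $I\le A(0)\le CI$.

Let $A_S$ and $H_S$ be the principal submatrices indexed by $S$, and let $u=\mathbf 1_k/\sqrt k$. By Cauchy's estimate, there is a disk $|s|\le\delta$, with $\delta$ depending only on $\lambda_-$, on which $A_S(s)$ is invertible and $\alpha(s)=u^\top A_S(s)^{-1}u$ satisfies

$$c\le\alpha(0)\le1,\qquad |(1+\rho s)\alpha(s)-\alpha(0)|\le C_2|s|. \tag{22}$$

The corresponding submatrix of $J$ is $\varepsilon uu^\top$. Hence

$$\det H_S(s)=s^{k-2}\det A_S(s)\,\big(s^2+\varepsilon(1+\rho s)\alpha(s)\big). \tag{23}$$

Set $\omega=\sqrt{\varepsilon\alpha(0)}$ and $K=3C_2$. Choose $\varepsilon_0$ so small that $K\varepsilon\le\omega/2$ and $2\omega\le\delta$ for all $\varepsilon\le\varepsilon_0$. On the circle $|s-\mathrm i\omega|=K\varepsilon$, we have $|s^2+\omega^2|\ge K\varepsilon\omega$. On the same circle, the last factor of (23) differs from $s^2+\omega^2$ by at most $2C_2\varepsilon\omega$. By Rouché's theorem, $\det H_S$ has a zero inside the circle and none on it.

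As $a\to\infty$, the function $a^{k-N}\det(D+H(s))$ converges to $\det H_S(s)$ uniformly on the closed disk bounded by this circle. For large $a$, it therefore has a zero $s$ in that disk. This zero satisfies $|s|\ge\omega/2$ and $\operatorname{Re}s\ge-K\varepsilon$.

Let $X$ be a unit null vector of $D+H(s)$. Its components outside $S$ tend to zero as $a\to\infty$. For large $a$, then, $|X_S|\ge1/2$ and $|JX|\le2\sqrt\varepsilon$. By (20), $|V|\le2$ and $|Y|\le|JX|/|s|+C\le C$. □

*Theorem 6.1 (Sharpness on every connected graph):* Fix the graph and any $\rho\in(0,1)$.

(a) There are convex quadratic costs and an initial state with $R>0$ such that

$$\int_0^\infty|\dot x^1(t)|\,dt\ge c\sqrt N\,R .$$

(b) For every $t\ge1$, there are convex quadratic costs and an initial state with $R>0$ such that

$$r(t)\ge cR\Big(\frac1t+\frac{e^{-Kt/N}}{\sqrt t}\Big).$$

*Proof:* (a) If $N\ge1/\varepsilon_0$, apply Lemma 6.1 with $S=\{1\}$. Then

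$$\int_0^\infty|se^{st}X^1|\,dt\ge\frac{c\sqrt\varepsilon}{2K\varepsilon}\ge c\sqrt N .$$

The real or the imaginary part accounts for at least half of this integral, and both parts have $R\le C$.

If $N<1/\varepsilon_0$, take $D=I$ and $x^1(0)=1$, with all other initial values zero. The origin is the only equilibrium, so $R=1$ and $x^1(t)\to0$. The variation of $x^1$ is at least $1\ge\sqrt{\varepsilon_0N}$.

(b) First take $D=(t+1/t-\rho)I$. Direct substitution gives an exponential solution with $s=-1/t$ and $Z=(\mathbf 1,-t\mathbf 1,0)$. By (21), it has $r(t)\ge R/(et)$. If $\min\{t,N\}<2/\varepsilon_0$, then $t^{-1/2}e^{-Kt/N}\le C/t$, and this example suffices.

Otherwise, apply Lemma 6.1 with $k=\lceil N/t\rceil$. Then $1/t\le\varepsilon\le1/t+1/N\le\varepsilon_0$, and (21) gives $r(t)\ge cR\,t^{-1/2}e^{-Kt/N}$. The example with the larger ratio $r(t)/R$ proves the claim. □

For fixed $\rho$ and $\lambda_\pm$, Theorems 5.2 and 6.1 locate the transition between the two rates. A bound $r(t)\le CR/t$ that is uniform in $N$ holds for $t\ge CN\log N$. At $t=(N\log N)/(4K)$, the worst-case value of $t\,r(t)/R$ still tends to infinity with $N$.

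The augmentation is necessary for the upper bounds. With $\rho=0$ and zero costs, $z(t)=(\mathbf 1\cos t,\mathbf 1\sin t,0)$ solves (2). The restriction to one resource is necessary as well.

*Proposition 6.1 (Failure for two resources):* Let $N=2$ and $\rho\in(0,1)$. Run (2) with $x^i,y^i,v^i\in\mathbb R^2$ and with $L$ replaced by $L\otimes I_2$. For every sufficiently large $t$, there are convex quadratic costs $f^1,f^2:\mathbb R^2\to\mathbb R$ and an initial state with $R>0$ such that

$$r(t)\ge\frac{cR}{\sqrt t},\qquad \int_0^\infty r\,d\tau\ge c\sqrt t\,R .$$

In particular, the ratio of length to $R$ has no bound that is independent of the costs.

*Proof:* Let $\varepsilon=1/t$ and $n_{1,2}=(\sqrt\varepsilon,\pm\sqrt{1-\varepsilon})$. Let $f^i$ be $a/2$ times the squared distance to the line $\mathbb Rn_i$. The Hessian $D$ of the total cost is $a$ times an orthogonal projection. Its kernel has the orthonormal basis $u_\pm=(n_1,\pm n_2)/\sqrt2$.

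For $N=2$, the matrix $H(s)$ is a linear combination of $I$ and $J$. Moreover,

$$u_-^\top(J\otimes I_2)u_+=0,\qquad u_+^\top(J\otimes I_2)u_+=\varepsilon,\qquad u_-^\top(J\otimes I_2)u_-=1-\varepsilon .$$

The compression of $H(s)\otimes I_2$ to $\ker D$ is therefore diagonal. Its $u_-$ entry is $(1-\varepsilon)/s+O(1)$, which does not vanish for small $s$. Its $u_+$ entry is

$$\frac{s^2+\varepsilon(1+\rho s)\alpha(s)}{s\,\alpha(s)},\qquad \alpha(s)=\frac1{u_+^\top(A(s)\otimes I_2)u_+},$$

and this $\alpha$ satisfies (22). As $a\to\infty$, the function $a^{-2}\det(D+H(s)\otimes I_2)$ converges to the product of the two entries. The Rouché argument of Lemma 6.1 then gives, for large $a$, an exponential solution with $|s|\ge c\sqrt\varepsilon$ and $\operatorname{Re}s\ge-K\varepsilon$.

The first claim follows from (21). Identity (4) also holds for vector resources, so $r$ is nonincreasing. Hence $\int_0^t r\,d\tau\ge t\,r(t)$, which is the second claim. □

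## VII. Conclusions

We measured the oscillation of the algorithm of [1] by its total variation. For one resource, differentiable convex costs and $\rho\in(0,1)$, the augmentation makes this quantity finite, with a bound that does not depend on the costs. The worst case has order $\sqrt NR$, and no choice of $\rho$ in this range lowers that order. The lightly damped modes that attain it also delay the $N$-independent $R/t$ residual bound until a time of order $N\log N$.

We have not determined the sharp dependence of the constants on the Laplacian spectrum, which matters for poorly connected families such as paths. The cases of $\rho\ge1$ and of directed or time-varying graphs are not treated here.

## Appendix

*Reduction to smooth costs in Sections IV and V*

The estimates in those sections use only that the origin is an equilibrium and that $\|z(0)\|=R$. Let $\phi_n$ be a sequence of nonnegative, compactly supported smooth mollifiers, and set

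$$h^i_n=h^i*\phi_n-(h^i*\phi_n)(0).$$

These functions are smooth and nondecreasing, vanish at zero, and converge to $h^i$ locally uniformly.

Let $z_n$ solve (3) with $h_n$ in place of $h$ and with $z_n(0)=z(0)$. By (5), $\|z_n(t)\|\le R$, so the derivatives $\dot z_n$ are uniformly bounded. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to a solution of (3). Forward uniqueness identifies the limit as $z$. The vector fields converge uniformly on bounded sets, so $\dot z_n\to\dot z$ locally uniformly as well.

The monotonicity of $r$, the bound (18), and the bound $\int_0^Tr\,dt\le C\sqrt NR$ for each finite $T$ therefore pass to the limit. Letting $T\to\infty$ gives Theorem 5.1 for the original costs. The relation $t\,r(t)\to0$ then follows as in the proof of Theorem 5.2. □
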